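# Limits of Penalized Minimum Distance Estimators With Convex Level Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine what a penalized sieve minimum distance (PSMD) estimator of a nonlinear conditional moment model converges to when the penalty depends only on the level of the unknown function, as the $L^2$ penalty does, and when the penalty rather than the sieve regularizes the problem. The limit need not be a function. The estimator approaches the solution set of a linear program over randomized functions, and consistency depends on whether the true function is the only solution. In nonparametric quantile IV regression with an additive, smoothly distributed error independent of the instrument, the $L^2$-penalized estimator is inconsistent, whatever the first stage, once the mean of the structural function leaves an explicit interval. For the median with normal errors the interval is about $\pm2.46$ error standard deviations, and this constant is sharp. In additive triangular designs with a complete instrument we reduce the program to a pointwise inequality. A hyperbolic cosine penalty restores consistency at the median for exogenous normal errors. In the linear normal model with outcome and error negatively correlated, no differentiable, strictly convex, coercive level penalty that is finite at the truth does so. In a mildly ill-posed periodic design with a histogram sieve, the failure sets in when the penalty parameter passes the inverse square of the sieve measure of ill-posedness.

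KEYWORDS: Nonlinear ill-posed inverse, penalized sieve minimum distance, Tikhonov regularization, quantile IV, Young measure.

JEL Classification: C13, C14, C26.

## 1 Introduction

Consider a real-valued function $h_0$ of an endogenous regressor $Y_2$ that satisfies

$$E[\rho(Z,h_0(Y_2))|X]=0,\qquad Z\equiv(Y_1,Y_2,X),\tag{1}$$

where $X$ is an instrument and $\rho$ is a known scalar residual. The choice $\rho(Z,t)=Y_1-t$ gives the nonparametric mean IV regression (NPIV). Our main example is the nonparametric quantile IV regression (NPQIV) of Chernozhukov and Hansen (2005), Chernozhukov, Imbens and Newey (2007) and Horowitz and Lee (2007) (HL):

$$\rho(Z,t)=1\{Y_1\le t\}-\gamma,\qquad\gamma\in(0,1).\tag{2}$$

Chen and Pouzo (2012) (CP) estimate $h_0$ by minimizing a penalized distance criterion over a sieve. They obtain consistency from a slowly growing sieve, from a penalty with compact sublevel sets, or from a convex penalty such as the squared $L^2$ norm (their Theorems 3.1–3.3). The third route requires a weakly sequentially lower semicontinuous population criterion. This holds for NPIV. For NPQIV with an additive, smoothly distributed error independent of the instrument, it fails on every $L^2$ ball around $h_0$ (Remark 4.1). We ask what the estimator converges to in that case.

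An example shows what can happen. Let $Y_1=5+U$, with $U$ standard normal and independent of $(Y_2,X)$, and let $\gamma=1/2$. Take a function that alternates rapidly between $0$ and $6$, and equals $6$ on a fraction $0.594$ of the domain. It nearly satisfies (1), because the conditional expectation averages the oscillation out. Its mean square is about $21.4$, against $25$ for the truth. The $L^2$ penalty therefore prefers it, even when the instrument is complete and $h_0$ is globally identified.

We show that this mechanism describes the limit completely. In the penalty dominating case, the estimator approaches the randomized solutions of (1) that have the smallest penalty. This yields a necessary and sufficient condition for consistency, which we then evaluate for NPQIV. One consequence is that adding a constant to the outcome can turn a consistent estimator into an inconsistent one.

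The existing literature gives sufficient conditions. The convergence theory of nonlinear Tikhonov regularization assumes a weakly sequentially closed operator (Engl, Kunisch and Neubauer, 1989; Bissantz, Hohage and Munk, 2004). Its rate results, which HL adapt to NPQIV, use a source condition with a smallness restriction. Our results show that some restriction on the size of $h_0$ is needed even for consistency. Gagliardini and Scaillet (2012) use Sobolev penalties, and Dunker, Florens, Hohage, Johannes and Mammen (2014) use Newton iterations under a tangential cone condition. Our negative results do not concern those estimators.

Our tools come from optimal control. Relaxation by randomized functions is due to Young (1969) and Warga (1972), and Murat (1977) showed how oscillation defeats optimization over coefficients. Roubíček and Schmidt (2001) apply relaxation and the maximum principle to controlled integral equations. The inequalities in Section 5 are maximum principles of that kind. To our knowledge, the limit of the estimator, its inconsistency and the thresholds below are new.

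Section 2 presents the estimator and the relaxed problem, and Section 3 derives the limit. Section 4 gives inconsistency results that leave the first stage unrestricted. Section 5 gives exact conditions in triangular designs. Section 6 studies the sieve dimension, and Section 7 concludes. Lemmas and proofs are in the appendices.

**Notation.** The measure $\mu$ is a probability measure on $\mathbb R^d$ with Lebesgue density $p$. We write $\|\cdot\|$ for $L^2$ norms and $\|h\|_0\equiv\int\min\{|h|,1\}d\mu$. An estimator is *consistent* if $\|\hat h_n-h_0\|_0=o_p(1)$. It is *inconsistent* if this distance is bounded away from zero with probability approaching one (wpa1), which rules out convergence in every $L^q(\mu)$ norm. The point mass at $t$ is $\delta_t$. Probabilities are outer probabilities where necessary. Numbered results of CP refer to Cowles Foundation Discussion Paper 1650RR.

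## 2 PSMD Estimation With Level Penalties

### 2.1 The estimator

The data are i.i.d. copies of $Z$. Let $I\subseteq\mathbb R$ be a closed interval. A *level penalty* is

$$P(h)\equiv\int\psi(h(y))\,\mu(dy).$$

Let $\mathcal H$ be the set of measurable $h:\mathbb R^d\to I$ with $P(h)<\infty$, and let $\mathcal H_k\subseteq\mathcal H$ be sieves. We allow $\mathcal H_k=\mathcal H$. Put $m(X,h)\equiv E[\rho(Z,h(Y_2))|X]$ and $Q(h)\equiv E[m(X,h)^2]$. Given a sample criterion $\hat Q_n\ge0$, $k(n)\to\infty$ and $\lambda_n>0$, a PSMD estimator is any $\hat h_n\in\mathcal H_{k(n)}$ with

$$\hat Q_n(\hat h_n)+\lambda_nP(\hat h_n)\le\inf_{h\in\mathcal H_{k(n)}}\{\hat Q_n(h)+\lambda_nP(h)\}+o_p(\lambda_n).\tag{3}$$

**Assumption 2.1 (model).** (i) The law of $Y_2$ given $X=x$ has a density $f_\mu(y|x)$ with respect to $\mu$. (ii) $\bar m(x,y,t)\equiv E[\rho(Z,t)|X=x,Y_2=y]$ is continuous in $t\in I$. (iii) $\sup_{t\in I}|\rho(Z,t)|\le\bar\rho(Z)$, where $E[\bar\rho(Z)^2|X]$ is bounded.

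**Assumption 2.2 (penalty, sieves).** (i) $\psi:I\to[0,\infty)$ is continuous, $\psi(t)\to\infty$ as $|t|\to\infty$, and $h_0\in\mathcal H$. (ii) For each bounded $h\in\mathcal H$ there are $h_k\in\mathcal H_k$ with $\|h_k-h\|_0\to0$ and $P(h_k)\to P(h)$.

**Assumption 2.3 (sample criterion).** (i) There is a sequence $\delta_{m,n}\to0$ such that $\hat Q_n(h_n)=O_p(Q(h_n)+\delta_{m,n}^2)$ for every nonrandom sequence $h_n\in\mathcal H_{k(n)}$. (ii) There is $c>0$ such that, for each $M$, $\hat Q_n(h)\ge cQ(h)-o_p(1)$ uniformly over $\{h\in\mathcal H_{k(n)}:P(h)\le M\}$.

Assumption 2.3 is a version of CP's Assumption 3.3. Lemma A.3 verifies it for NPQIV in two cases. One is the series least squares criterion with $J_n=o(n)$ instruments and a linear sieve of dimension $o(n)$, for which $\delta_{m,n}^2=J_n/n$. The other is a plug-in density criterion of the type used by HL, with no sieve restriction. We make no identification assumption.

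### 2.2 The relaxed problem

A *randomized function*, or Young measure, is a measurable family $\nu=(\nu_y)$ of probability measures on $I$. We identify it with the measure $\mu(dy)\nu_y(dt)$ and metrize weak convergence by the bounded Lipschitz distance $d_{BL}$. An ordinary function $h$ corresponds to $[h]\equiv(\delta_{h(y)})$. Define

$$m(x,\nu)\equiv\iint\bar m(x,y,t)\,\nu_y(dt)f_\mu(y|x)\mu(dy),\qquad P(\nu)\equiv\iint\psi(t)\,\nu_y(dt)\mu(dy),$$

and $Q(\nu)\equiv E[m(X,\nu)^2]$. Both $m$ and $P$ are linear in $\nu$. Hence

$$V\equiv\min\{P(\nu):\nu\in\mathcal S\},\qquad\mathcal S\equiv\{\nu:m(X,\nu)=0\text{ a.s.}\},\tag{4}$$

is a linear program. Its solution set $\mathcal S^*$ is nonempty and compact (Lemma A.2), and $V\le P(h_0)$.

## 3 The Limit of the Estimator

Let $e(k,\varepsilon)\equiv\inf\{Q(h):h\in\mathcal H_k,\ P(h)\le V+\varepsilon\}$.

**Assumption 3.1 (penalty dominating case).** $\lambda_n\to0$, $\delta_{m,n}^2=o(\lambda_n)$, and $e(k(n),\varepsilon)=o(\lambda_n)$ for every $\varepsilon>0$.

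The last requirement holds if $\ell_{k(n)}=o(\lambda_n)$, where

$$\ell_k\equiv\sup_{\nu\in\mathcal S^*}\inf_{h\in\mathcal H_k}\{Q(h)+d_{BL}([h],\nu)+|P(h)-V|\}.$$

By Lemma A.2, $\ell_k\to0$, and $\ell_k=0$ if $\mathcal H_k=\mathcal H$. So Assumption 3.1 holds for any sieve if $\lambda_n$ decreases slowly enough. Section 6 gives explicit rates.

**Theorem 3.1.** *Let Assumptions 2.1–2.3 and 3.1 hold. Then:*

*(1) $P(\hat h_n)=V+o_p(1)$ and $d_{BL}([\hat h_n],\mathcal S^*)=o_p(1)$.*

*(2) If $\mathcal S^*=\{[h_0]\}$, then $\hat h_n$ is consistent. If also $\psi(t)=t^2$, then $\|\hat h_n-h_0\|=o_p(1)$.*

*(3) If $V<P(h_0)$, then $\hat h_n$ is inconsistent.*

*(4) If $\ell_{k(n)}=o(\lambda_n)$, then each $\nu\in\mathcal S^*$ is the limit of a sequence satisfying (3). Hence all PSMD estimators are consistent if and only if $\mathcal S^*=\{[h_0]\}$.*

**NPIV example.** Let $I$ be compact and $\psi$ strictly convex. Replacing each $\nu_y$ by its mean leaves $m$ unchanged, and it strictly lowers $P$ unless $\nu$ is an ordinary function. So $\mathcal S^*$ consists of the minimum penalty solution of (1), in agreement with CP's Theorems 3.3 and A.1. With a nonlinear residual this replacement changes $m$, and convexity of $\psi$ no longer excludes randomization.

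In Sections 4 and 5 we maintain the assumptions of Theorem 3.1. Unless stated otherwise, $\rho$ is the quantile residual (2) and $I=\mathbb R$.

## 4 Inconsistency With an Unrestricted First Stage

**Condition 4.1.** $Y_1=h_0(Y_2)+U$, where $U$ is independent of $X$ and has a bounded, positive, continuously differentiable density $f$ on $\mathbb R$. Its distribution function satisfies $F(0)=\gamma$.

Put $D(g)\equiv\{F(g)-\gamma\}/f(0)$ and

$$c_+\equiv\inf_{g:D(g)>g}\frac{g^2}{2\{D(g)-g\}},\qquad c_-\equiv\inf_{g:D(g)<g}\frac{g^2}{2\{g-D(g)\}}.$$

Both constants are positive and finite, because $D$ is bounded and $D(g)=g+O(g^2)$. For $\gamma=1/2$ and $U\sim N(0,\sigma^2)$, both equal $c^*\sigma$, where

$$c^*\equiv\min_{s>0}\frac{s^2}{2\int_0^s(1-e^{-u^2/2})du}\approx2.46.$$

**Theorem 4.1.** *In each of the following cases $V<P(h_0)$, so $\hat h_n$ is inconsistent.*

*(1) $Y_1=q(Y_2,U)$, where $U$ is uniform on $(0,1)$ and independent of $X$, $q(y,\cdot)$ is strictly increasing, and $h_0=q(\cdot,\gamma)$. The function $\tau\mapsto P(q(\cdot,\tau))$ lies strictly above one of its chords at $\tau=\gamma$.*

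*(2) $\psi(t)=t^2$, Condition 4.1 holds, and $\int h_0d\mu\notin[-c_-,c_+]$.*

*(3) $\psi(t)=t^2$, $Y_1$ is bounded, and a constant of sufficiently large absolute value has been added to $Y_1$ and $h_0$.*

*(4) $\psi(t)=t^2$ and $\rho(Z,t)=R(t-Y_1)$ for a general function $R$. The function $h_0$ is bounded and $U\equiv Y_1-h_0(Y_2)$ is independent of $X$. The function $G(s)\equiv E[R(s-U)]$ is finite, takes both signs and is not linear. A suitable constant has been added to $Y_1$ and $h_0$, and $I$ is large enough.*

None of the four cases restricts the strength of the instrument or the degree of endogeneity, and case (3) needs no independence. By case (1), a level penalty can be consistent at all quantiles only if the penalty of the structural quantile curve is convex in the quantile index. By case (4), among location models with an independent instrument and a sign-changing $G$, only those with linear $G$ can be consistently estimated with the $L^2$ penalty at every intercept.

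**Remark 4.1.** Under Condition 4.1 with $h_0\in L^2(\mu)$, $Q$ is not weakly sequentially lower semicontinuous on any $L^2(\mu)$ ball centered at $h_0$. Thus Theorem 4.1 does not conflict with CP's Theorem 3.3.

## 5 Exact Conditions for Quantile IV Regression

In this section Condition 4.1 holds, and $\psi$ is strictly convex and continuously differentiable with minimizer $t_0$.

### 5.1 Errors independent of the regressor

**Condition 5.1.** $U$ is independent of $(Y_2,X)$. If $r$ is bounded and $E[r(Y_2)|X]=0$, then $r=0$ $\mu$-a.e.

Under this condition $h_0$ is identified among all measurable functions. Define

$$\Lambda_0(a,g)\equiv\psi(a+g)-\psi(a)-\psi'(a)D(g).$$

**Theorem 5.1.** *Let Condition 5.1 hold. Then $V=P(h_0)$ if and only if, for $\mu$-a.e. $y$, $\Lambda_0(h_0(y),g)\ge0$ for all $g$. If the inequality is strict for $g\ne0$, then $\mathcal S^*=\{[h_0]\}$.*

**Corollary 5.1.** *Let Condition 5.1 hold.*

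*(1) Let $\psi(t)=t^2$. The estimator is consistent if $-c_-<h_0<c_+$ a.e., and inconsistent if $h_0\notin[-c_-,c_+]$ on a set of positive measure. For the median with $N(0,\sigma^2)$ errors, it is consistent if and only if $|h_0|\le c^*\sigma$ a.e.*

*(2) Let $\psi(t)=t^2$ and $h_0>0$, and replace $U$ by $\sigma U$. As $\sigma\to0$, every choice of $\nu^\sigma\in\mathcal S^*$ converges to $\nu_y=(1-\gamma)\delta_0+\gamma\delta_{h_0(y)}$.*

*(3) If the estimator is consistent for every constant $h_0$, then $\liminf_{t\to\infty}\psi(t)e^{-f(0)t/\gamma}>0$.*

*(4) For the median with normal errors and $\psi(t)=\cosh(\kappa t)$, $\kappa>0$, the estimator is consistent for every $h_0\in\mathcal H$ if and only if $\kappa\ge2f(0)$.*

Result (1), applied to constant $h_0$, shows that the interval in Theorem 4.1(2) cannot be shortened. Result (2) describes the failure when noise is small: the estimator is near zero on a fraction $1-\gamma$ of every region, and near the truth on the rest. Result (3) excludes all power penalties. Result (4) shows that the exponential rate in (3) is attained, and it requires no smoothness of $h_0$.

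### 5.2 Endogenous triangular designs

**Condition 5.2.** (i) $Y_2=S+\theta U$ is scalar, and $U$ is independent of $(S,X)$. (ii) $S$ has a conditional density given $X$, and a positive marginal density on $\mathbb R$. (iii) If $r$ is bounded and $E[r(S)|X]=0$, then $r=0$ a.e. (iv) $h_0$ and $p$ are continuously differentiable, and $p>0$ on $\mathbb R$.

Parts (i)–(iii) hold whenever $(Y_2,X,U)$ is nondegenerate trivariate normal with a valid and relevant instrument. In that case $\theta=\mathrm{Cov}(Y_2,U)/\mathrm{Var}(U)$. For $\theta\ne0$ we neither assume nor assert identification among all measurable functions. Put $w(y)\equiv p(y)\psi'(h_0(y))$ and

$$\Lambda(y,g)\equiv p(y)\{\psi(h_0(y)+g)-\psi(h_0(y))\}-\int_0^gw(y-\theta u)\frac{f(u)}{f(0)}du.$$

**Theorem 5.2.** *Let Condition 5.2 hold.*

*(1) If $\Lambda(y,g)<0$ for some $(y,g)$, then $V<P(h_0)$.*

*(2) If $\Lambda\ge0$ and $w$ is Lebesgue integrable, then $V=P(h_0)$. If in addition, for a.e. $y$, $\Lambda(y,g)>0$ for all $g\ne0$, then $\mathcal S^*=\{[h_0]\}$.*

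**Corollary 5.2.** *Let Condition 5.2 hold. The estimator is inconsistent in each of the following cases.*

*(1) There is a point $y_0$ with $h_0(y_0)=t_0$ and $\theta h_0'(y_0)<-1$.*

*(2) $\psi(t)=t^2$, $p$ is a normal density, and $h_0(y)=a+\beta y$ with $\theta\beta\notin[-1,0]$.*

In the linear model, $\mathrm{Cov}(Y_1,U)=(1+\theta\beta)\mathrm{Var}(U)$. If this covariance is negative, case (1) applies to every admissible $\psi$ and $p$, at every quantile. No change of level penalty within this class repairs the estimator. Case (2) includes the familiar situation of a positive effect with positive endogeneity bias.

## 6 Sieve Dimension and Penalty Size

A small sieve cannot oscillate, and CP's restriction (12) asks that $\lambda_n$ be small relative to the separation that the sieve provides. We now show, in one design, that the order of such a restriction cannot be relaxed.

**Condition 6.1.** (i) Condition 4.1 holds, $U$ is independent of $(Y_2,X)$, and $h_0$ is Lipschitz on $[0,1]$. (ii) $X$ is uniform on $[0,1)$ and $Y_2=X+\zeta$ modulo one. Here $\zeta$ is independent of $X$, has a density, and $|E e^{2\pi\mathrm ij\zeta}|\asymp b_{|j|}$ for a positive nonincreasing sequence $b_j$. (iii) $\mu$ is uniform on $[0,1)$ and $\psi(t)=t^2$. (iv) $\mathcal H_k$ is the space of step functions on $k=2K+1$ equal cells. (v) $\hat Q_n$ is the series least squares criterion with the first $J_n\ge k$ trigonometric functions.

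The sieve measure of ill-posedness of Blundell, Chen and Kristensen (2007) is here

$$\tau_n\equiv\sup_{h\in\mathcal H_k\setminus\{0\}}\frac{\|h\|}{\|E[h(Y_2)|X]\|}\asymp\frac1{b_K}.$$

**Theorem 6.1.** *Let Condition 6.1 hold for the residual (2), with $k=k(n)\to\infty$ and $\lambda_n\to0$.*

*(1) If $\lambda_n+(J_n+k^2)/n=o(b_K^2)$, then $\hat h_n$ is consistent.*

*(2) If $J_n/n=o(\lambda_n)$, and $b_{\lfloor\varepsilon k\rfloor}^2=o(\lambda_n)$ for every $\varepsilon>0$, then Theorem 3.1(1)–(3) applies. In particular, $\hat h_n$ is inconsistent if $h_0\notin[-c_-,c_+]$ somewhere.*

Consider the mildly ill-posed case $b_j=(1+j)^{-\varsigma}$, with $\tau_n^2(J_n+k^2)/n\to0$ and $h_0$ outside $[-c_-,c_+]$ somewhere. The estimator is consistent if $\lambda_n\tau_n^2\to0$ and inconsistent if $\lambda_n\tau_n^2\to\infty$. In the severely ill-posed case $b_j=e^{-cj}$, the sieve requirement in (2) holds once $k/\log(1/\lambda_n)\to\infty$. The failure therefore does not need a large sieve.

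## 7 Conclusion

When a level penalty regularizes a nonlinear conditional moment model, the estimator selects the randomized solutions with the smallest penalty. In quantile IV regression the truth is often not among them. These findings support CP's recommendation of slowly growing sieves or lower semicompact penalties.

Our results concern approximate global minimizers, nonrandom penalties and a single unknown function. They do not describe the boundary regime $\lambda_n\tau_n^2\asymp1$, or the unsmoothed series criterion with sieve dimension proportional to $n$.

## Appendix A: Lemmas

The first lemma collects standard facts; see Warga (1972, Chapter IV) and Valadier (1990). Part (c) uses that $\mu$ has no atoms.

**Lemma A.1.** *(a) If $\nu^j\to\nu$, then $\int g\,d\nu^j\to\int g\,d\nu$ for every $g(y,t)$ that is measurable in $y$, continuous in $t$, and has $\sup_t|g(\cdot,t)|\in L^1(\mu)$. (b) $[h_j]\to[h]$ if and only if $\|h_j-h\|_0\to0$. (c) If $I$ is compact, ordinary functions are dense among randomized functions.*

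**Lemma A.2.** *Let Assumptions 2.1 and 2.2 hold.*

*(1) The map $\nu\mapsto m(\cdot,\nu)$ is continuous into $L^2$, and $P$ is lower semicontinuous with compact sublevel sets. Hence $\mathcal S^*$ is nonempty and compact.*

*(2) If $P(\nu)<\infty$, there are $h_k\in\mathcal H_k$ with $[h_k]\to\nu$ and $P(h_k)\to P(\nu)$.*

*(3) $\ell_k\to0$, and $\ell_k=0$ if $\mathcal H_k=\mathcal H$.*

**Proof.** (1) For almost every $x$, apply Lemma A.1(a) to $\bar m(x,y,t)f_\mu(y|x)$. Since $m$ is uniformly bounded, dominated convergence gives continuity in $L^2$. The functional $P$ is lower semicontinuous because $\psi$ is continuous and nonnegative. Its sublevel sets are tight, so they are compact by Prokhorov's theorem.

(2) Move the mass that $\nu_y$ places outside $[-M,M]$ to a fixed point of $I$. As $M\to\infty$, the resulting measures converge to $\nu$ and their penalties converge to $P(\nu)$. On a compact range $P$ is continuous, so Lemma A.1(c) supplies bounded ordinary approximations. Assumption 2.2(ii), Lemma A.1(b) and a diagonal argument finish the proof.

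(3) The infimum defining $\ell_k$ is a 1-Lipschitz function of $\nu$. By (1) and (2) it tends to zero at each point of the compact set $\mathcal S^*$, hence uniformly. It vanishes if $\mathcal H_k=\mathcal H$. *Q.E.D.*

**Lemma A.3.** *Let $\rho$ be given by (2), and let Assumptions 2.1 and 2.2 hold. Assumption 2.3 holds in each of the following cases.*

*(1) $\mathcal H_k$ is a $k$-dimensional linear space with $k(n)=o(n)$, and $\hat Q_n(h)=n^{-1}\sum_i\hat m(X_i,h)^2$. Here $\hat m$ is the least squares fit of the residuals on $J_n=o(n)$ functions, whose spans approximate every square integrable function of $X$. Then $\delta_{m,n}^2=J_n/n$.*

*(2) $Z$ has density $f_Z$, the density of $X$ is bounded and bounded away from zero on its support $\mathcal X$, and*

$$\hat Q_n(h)=\int_{\mathcal X}\Big\{\iint\rho(z,h(y_2))\hat f_Z(z)\,dy_1dy_2\Big\}^2dx,$$

*where $\int_{\mathcal X}\{\iint|\hat f_Z-f_Z|dy_1dy_2\}^2dx=O_p(\delta_{m,n}^2)$ and $\delta_{m,n}\to0$.*

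**Proof.** Case (2) follows from $|\rho|\le1$ and the triangle inequality.

In case (1), write $\rho_h\equiv\rho(Z,h(Y_2))$, and let $E_n$ and $\|\cdot\|_n$ denote the sample mean and sample norm. The criterion is the squared sample norm of a projection of rank at most $J_n$. Conditioning on the instruments gives $E\hat Q_n(h)\le Q(h)+J_n/n$, which proves Assumption 2.3(i).

The subgraphs of $\mathcal H_k$ form a VC class of index at most $k+2$. By van der Vaart and Wellner (1996, Lemma 2.6.15 and Theorems 2.6.4 and 2.14.1), for every square integrable $\phi$,

$$E\sup_{h\in\mathcal H_k}|(E_n-E)\phi(X)\rho_h|^2\le C\|\phi\|^2k/n.\tag{5}$$

Fix $M$ and $\varepsilon$. By Lemma A.2(1), the set $\{m(\cdot,h):P(h)\le M\}$ has a finite $\varepsilon$-net. Normalizing its nonzero elements gives unit vectors $\phi_l$ with

$$Q(h)^{1/2}\le\max_l|E\phi_l\rho_h|+2\varepsilon\quad\text{whenever }P(h)\le M.$$

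Choose $\phi_{ln}$ in the instrument span with $\|\phi_{ln}-\phi_l\|\to0$. Then $\|\phi_{ln}-\phi_l\|_n=o_p(1)$ and $\|\phi_{ln}\|_n=1+o_p(1)$. By (5), uniformly in $h$,

$$\hat Q_n(h)^{1/2}\ge|E_n\phi_{ln}\rho_h|/\|\phi_{ln}\|_n=|E\phi_l\rho_h|+o_p(1).$$

Since $\varepsilon$ is arbitrary, Assumption 2.3(ii) follows. *Q.E.D.*

**Lemma A.4.** *Let $F$ be as in Condition 4.1 and $\psi$ be continuously differentiable. If $EF(\xi)=\gamma$, then $E\psi(a+\xi)-\psi(a)=E\Lambda_0(a,\xi)$. If $\Lambda_0(a,g)<0$ for some $g$, there is a two-valued $\xi$ with $EF(\xi)=\gamma$ and $E\psi(a+\xi)<\psi(a)$.*

**Proof.** The identity holds because $ED(\xi)=0$. Let $\xi=g$ with probability $\varepsilon$ and $\xi=g_\varepsilon$ otherwise, where $(1-\varepsilon)D(g_\varepsilon)=-\varepsilon D(g)$. Then $g_\varepsilon=O(\varepsilon)$. Since $\Lambda_0(a,\cdot)$ and its derivative vanish at zero, $E\Lambda_0(a,\xi)=\varepsilon\Lambda_0(a,g)+o(\varepsilon)$, which is negative for small $\varepsilon$. *Q.E.D.*

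For $\psi(t)=t^2$ we have $\Lambda_0(a,g)=g^2+2a\{g-D(g)\}$. This is nonnegative for all $g$ exactly when $a\in[-c_-,c_+]$.

## Appendix B: Proofs of the Main Results

**Proof of Theorem 3.1.** (1) Fix $\varepsilon>0$. Choose nonrandom $h_n\in\mathcal H_{k(n)}$ with $P(h_n)\le V+\varepsilon$ and $Q(h_n)=o(\lambda_n)$. By (3) and Assumption 2.3(i),

$$\hat Q_n(\hat h_n)+\lambda_nP(\hat h_n)\le\lambda_n\{V+\varepsilon+o_p(1)\}.$$

Hence $P(\hat h_n)\le V+o_p(1)$ and $\hat Q_n(\hat h_n)=o_p(1)$. Assumption 2.3(ii) gives $Q(\hat h_n)=o_p(1)$. So, for every $\eta>0$, $[\hat h_n]$ lies wpa1 in the compact set

$$\mathcal K_\eta\equiv\{\nu:P(\nu)\le V+\eta,\ Q(\nu)\le\eta\}.$$

These sets decrease to $\mathcal S^*$ as $\eta\downarrow0$. For small $\eta$ they therefore lie in the open set $\{\nu:d_{BL}(\nu,\mathcal S^*)<\varepsilon,\ P(\nu)>V-\varepsilon\}$.

(2) Use (1) and Lemma A.1(b). Convergence in measure together with convergence of $L^2$ norms implies convergence in $L^2$.

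(3) The point $[h_0]$ is at positive distance from the compact set $\mathcal S^*$. Use (1) and Lemma A.1(b).

(4) Given $\nu\in\mathcal S^*$, choose $h_n\in\mathcal H_{k(n)}$ with $[h_n]\to\nu$, $P(h_n)\to V$ and $Q(h_n)=o(\lambda_n)$. Its penalized criterion equals $\lambda_n\{V+o_p(1)\}$. Applying (1) to a point within $\lambda_n^2$ of the infimum shows that the infimum is at least $\lambda_n\{V-o_p(1)\}$. So $h_n$ satisfies (3). *Q.E.D.*

**Proof of Theorem 4.1.** (1) We have $m(X,q(\cdot,\tau))=\tau-\gamma$. If $\gamma=\alpha\tau_1+(1-\alpha)\tau_2$, then $\nu_y=\alpha\delta_{q(y,\tau_1)}+(1-\alpha)\delta_{q(y,\tau_2)}$ belongs to $\mathcal S$. Its penalty is the height of the chord.

(2) Let $\nu_y$ be the law of $h_0(y)+\xi$, where the law of $\xi$ does not depend on $y$. Independence of $U$ and $X$ gives $m(X,\nu)=EF(\xi)-\gamma$. With $a\equiv\int h_0d\mu$,

$$P(\nu)-P(h_0)=2aE\xi+E\xi^2=E(a+\xi)^2-a^2.\tag{6}$$

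Apply Lemma A.4.

(3) Suppose $|Y_1|\le B$ before the constant $c$ is added. For $c>B$, take $\nu_y=(1-\gamma)\delta_0+\gamma\delta_{c+B}$. For $c<-B$, take $\nu_y=\gamma\delta_0+(1-\gamma)\delta_{c-B-1}$. Both belong to $\mathcal S$. Their penalties are at most $\max\{\gamma,1-\gamma\}c^2+O(|c|)$, whereas $P(h_0+c)=c^2+O(|c|)$.

(4) There is a $\xi$ with at most two values such that $EG(\xi)=0$ and $E\xi\ne0$. Otherwise $G$ would vanish only at zero, and $G(s)/s=G(s')/s'$ whenever $G(s)>0>G(s')$, which would make $G$ linear. The law of $h_0(y)+\xi$ belongs to $\mathcal S$. Adding a constant to $Y_1$ and $h_0$ changes $a$ but not $G$, so (6) can be made negative. *Q.E.D.*

**Verification of Remark 4.1.** Take $\xi$ as in the last paragraph, with $G=F-\gamma$. Let $\nu_y$ be the mixture of the law of $h_0(y)+\xi$, with weight $\varepsilon$, and $\delta_{h_0(y)}$. By Lemma A.2(2) with $\psi(t)=t^2$ and $\mathcal H_k=\mathcal H$, there are $h_j$ with $[h_j]\to\nu$ and $\|h_j\|^2\to P(\nu)$. Then $h_j$ converges weakly to $h_0+\varepsilon E\xi$, and $\|h_j-h_0\|^2\to\varepsilon E\xi^2$. But $Q(h_j)\to0$, while $Q(h_0+\varepsilon E\xi)=\{F(\varepsilon E\xi)-\gamma\}^2>0$. Take $\varepsilon$ small. *Q.E.D.*

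**Proof of Theorem 5.1.** By Condition 5.1, $\nu\in\mathcal S$ if and only if

$$\int F(t-h_0(y))\,\nu_y(dt)=\gamma\quad\text{for }\mu\text{-a.e. }y.\tag{7}$$

The identity in Lemma A.4, applied at each $y$, gives sufficiency and uniqueness.

Conversely, suppose the inequality fails on a set of positive measure. Then it fails at some point $a$ in the support of $\mu\circ h_0^{-1}$. Take $\xi$ from Lemma A.4. By continuity, $E\psi(a'+\xi)<\psi(a')$ for all $a'$ in a neighborhood of $a$. Let $\nu_y$ be the law of $h_0(y)+\xi$ where $h_0(y)$ lies in that neighborhood, and $\delta_{h_0(y)}$ elsewhere. Then (7) holds and $P(\nu)<P(h_0)$. *Q.E.D.*

**Proof of Corollary 5.1.** (1) The function $\Lambda_0(a,g)$ is affine in $a$, nonnegative at $a=c_+$ and $a=-c_-$, and equal to $g^2$ at $a=0$. So it is positive for $g\ne0$ and $-c_-<a<c_+$. Theorems 5.1 and 3.1 give the first claim.

For the normal median it remains to treat $|a|=c^*\sigma$. There $\Lambda_0(a,g)>0$ whenever $ag>0$. An optimal $\nu_y$ is therefore concentrated on one side of $h_0(y)$, and (7) forces $\nu_y=\delta_{h_0(y)}$.

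(2) Mix $\delta_0$ and $\delta_{h_0(y)+\sqrt\sigma}$ with the weights that satisfy (7) for $F(\cdot/\sigma)$. The second weight tends to $\gamma$, so $\limsup_{\sigma\to0}V\le\gamma\|h_0\|^2$. By Lemma A.2(1), the family $\nu^\sigma$ is relatively compact, and each limit point $\nu$ has $P(\nu)\le\gamma\|h_0\|^2$.

Let $\chi$ be continuous with $1_{[-\varepsilon,\infty)}\le\chi\le1_{[-2\varepsilon,\infty)}$. By (7),

$$\int\chi(t-h_0(y))\,\nu^\sigma_y(dt)\ge\gamma-F(-\varepsilon/\sigma).$$

Apply Lemma A.1(a) and then let $\varepsilon\downarrow0$. This gives $\nu_y([h_0(y),\infty))\ge\gamma$ a.e. The stated two-point law is the only one compatible with this bound and the bound on $P(\nu)$.

(3) For $a>t_0$, the inequalities $\Lambda_0(a,t_0-a)\ge0$ and $-D\le\gamma/f(0)$ give

$$\psi'(a)\ge\frac{f(0)}{\gamma}\{\psi(a)-\psi(t_0)\}.$$

Integrate this differential inequality.

(4) Here

$$\Lambda_0(a,g)=\cosh(\kappa a)\{\cosh(\kappa g)-1\}+\sinh(\kappa a)\{\sinh(\kappa g)-\kappa D(g)\}.$$

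This is nonnegative for all $a$ if and only if

$$1-e^{-\kappa g}\le\kappa D(g)\le e^{\kappa g}-1,$$

and in that case it is positive for $g\ne0$. By symmetry we may take $g>0$. The upper bound holds because $D(g)\le g$. The lower bound says that $\int_0^g(e^{-u^2/(2\sigma^2)}-e^{-\kappa u})du\ge0$. The integrand is first positive and then negative. So the bound holds for all $g$ if and only if the full integral, $1/\{2f(0)\}-1/\kappa$, is nonnegative. Apply Theorem 5.1, with a constant $h_0$ for necessity. *Q.E.D.*

**Proof of Theorem 5.2.** Define

$$H(y,u)\equiv\nu_y([h_0(y)+u,\infty))-1\{u\le0\},\qquad r_\nu(s)\equiv\int H(s+\theta u,u)f(u)\,du.$$

Then $m(X,\nu)=E[r_\nu(S)|X]$. So $\nu\in\mathcal S$ if and only if $r_\nu=0$ a.e.

Suppose that $P(\nu)<\infty$, and that either $w$ is integrable or $H$ has compact support. Fubini's theorem and the substitution $y=s+\theta u$ give

$$\int w(s)r_\nu(s)\,ds=\iint\Big\{\int_0^{t-h_0(y)}w(y-\theta u)f(u)\,du\Big\}\nu_y(dt)\,dy.$$

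For $\nu\in\mathcal S$ the left side is zero. Therefore

$$P(\nu)-P(h_0)=\iint\Lambda(y,t-h_0(y))\,\nu_y(dt)\,dy.\tag{8}$$

This proves (2).

For (1), suppose that $\Lambda(y_0,g)<0$. By continuity there is a smooth, compactly supported $\chi$ with values in $[0,1]$ and $\int\chi(y)\Lambda(y,g)dy<0$. For small $\varepsilon$, define $u_\varepsilon(s)$ by

$$\int_0^{u_\varepsilon(s)}\{1-\varepsilon\chi(s+\theta u)\}f(u)\,du=-\varepsilon\int_0^g\chi(s+\theta u)f(u)\,du.\tag{9}$$

By the implicit function theorem, $u_\varepsilon$ is continuously differentiable and $|u_\varepsilon|+|u_\varepsilon'|\le C\varepsilon$. It vanishes outside a fixed compact set. Hence $s\mapsto s+\theta u_\varepsilon(s)$ is a diffeomorphism of $\mathbb R$, and we can define $\Delta_\varepsilon$ by

$$\Delta_\varepsilon(s+\theta u_\varepsilon(s))\equiv u_\varepsilon(s).$$

The function $\Delta_\varepsilon$ satisfies the same bounds and also has support in a fixed compact set. The map $u\mapsto u-\Delta_\varepsilon(s+\theta u)$ is strictly increasing and vanishes at $u_\varepsilon(s)$. So $u\le\Delta_\varepsilon(s+\theta u)$ if and only if $u\le u_\varepsilon(s)$. Put

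$$\nu_y\equiv\varepsilon\chi(y)\,\delta_{h_0(y)+g}+\{1-\varepsilon\chi(y)\}\,\delta_{h_0(y)+\Delta_\varepsilon(y)}.$$

Then (9) says exactly that $r_\nu=0$, and $H$ has compact support. The derivative $\partial_g\Lambda$ is continuous and vanishes at $g=0$. Thus $\Lambda(y,\Delta_\varepsilon(y))=o(\varepsilon)$ uniformly, and it is zero outside a fixed compact set. By (8),

$$P(\nu)-P(h_0)=\varepsilon\int\chi(y)\Lambda(y,g)\,dy+o(\varepsilon)<0.$$

*Q.E.D.*

**Proof of Corollary 5.2.** (1) After translating $h_0$ and $\psi$, we may take $t_0=0$ and $\psi(0)=0$. Fix $b$ with $1<b<-\theta h_0'(y_0)$. For small $u>0$ we have $h_0(y_0-\theta u)\ge bu$ and $p(y_0-\theta u)f(u)\ge(1-Cu)p(y_0)f(0)$.

Suppose that $\Lambda(y_0,\cdot)\ge0$. Monotonicity of $\psi'$ then gives $\psi(g)\ge(1-Cg)\psi(bg)/b$ for small $g>0$. With $\phi(g)\equiv\psi(g)/g>0$, iteration yields

$$\phi(gb^{-l})\ge\phi(g)\prod_{j=1}^{l}(1-Cgb^{-j}).$$

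The right side is bounded away from zero as $l\to\infty$. The left side tends to $\psi'(0)=0$. This contradiction shows that Theorem 5.2(1) applies.

(2) If $\theta\beta<-1$, use (1). Otherwise $\theta\beta>0$. We have $\Lambda(y,0)=\partial_g\Lambda(y,0)=0$ and

$$\partial_g^2\Lambda(y,0)=2p(y)\Big[1+\theta\beta+(a+\beta y)\Big\{\theta\frac{p'(y)}{p(y)}-\frac{f'(0)}{f(0)}\Big\}\Big].$$

For a normal $p$, the bracket is a quadratic in $y$ with negative leading coefficient. So $\Lambda(y,g)<0$ for large $y$ and small $g\neq0$. *Q.E.D.*

**Proof of Theorem 6.1.** Write $r_h\equiv F(h-h_0)-\gamma$, and let $\Gamma$ be the projection onto trigonometric polynomials of degree at most $K$. The function $m(\cdot,h)$ is a convolution of $r_h$. Hence, with $\tilde r_h(j)$ the Fourier coefficients,

$$Q(h)\asymp\sum_jb_{|j|}^2|\tilde r_h(j)|^2,\qquad\|\Gamma m(\cdot,h)\|\ge cb_K\|\Gamma r_h\|.\tag{10}$$

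The $j$th Fourier coefficient of $v\in\mathcal H_k$ has the modulus of its discrete Fourier coefficient times $|\sin(\pi j/k)/(\pi j/k)|$. By the discrete Parseval identity,

$$\|\Gamma v\|\ge(2/\pi)\|v\|\quad\text{for }v\in\mathcal H_k.\tag{11}$$

This gives $\tau_n\le C/b_K$. The step function with values $\cos(2\pi Ki/k)$ has only frequencies $|j|\ge K$, which gives the reverse bound.

*Step 1: matching $k$ moments.* On the cell $C_i$, define $F_i(t)\equiv k\int_{C_i}F(t-h_0(y))dy$. This is a continuous increasing bijection from $\mathbb R$ onto $(0,1)$. So the elements of $\mathcal H_k$ are the functions $h_v\equiv\sum_iF_i^{-1}(v_i)1_{C_i}$, indexed by step functions $v$ with values in $(0,1)$. Since $F$ and $h_0$ are Lipschitz, with $y_i$ the midpoint of $C_i$,

$$r_{h_v}=v-\gamma+\omega(v),\qquad\|\omega(v)\|_\infty\le C/k,\qquad|F_i^{-1}(v_i)-h_0(y_i)-F^{-1}(v_i)|\le C/k.\tag{12}$$

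Here $\omega(v)$ is continuous in $v$ and $C$ does not depend on $v$.

Fix $\eta>0$, and let $v^0\in\mathcal H_k$ take values in $[\eta,1-\eta]$. By (11) and a dimension count, $A\equiv(\Gamma|_{\mathcal H_k})^{-1}\Gamma$ is well defined and has norm at most $\pi/2$. On the ball $\{z\in\mathcal H_k:\|z\|\le\pi C/(2k)\}$ we have $\|z\|_\infty\le\sqrt k\|z\|=O(k^{-1/2})$. For large $k$, the map $z\mapsto-A\omega(v^0+z)$ is therefore defined on this ball and sends it into itself. By Brouwer's theorem it has a fixed point $z$. The function $h=h_{v^0+z}$ satisfies

$$\Gamma r_h=\Gamma(v^0-\gamma),\qquad\|r_h-(v^0-\gamma)\|=O(1/k),\qquad\|z\|_\infty=O(k^{-1/2}).\tag{13}$$

*Step 2: result (1).* Taking $v^0=\gamma$ gives uniformly bounded $h_n\in\mathcal H_k$ with $Q(h_n)=O(b_K^2/k^2)$. By (3) and Lemma A.3, $\hat Q_n(\hat h_n)=o_p(b_K^2)$.

Let $\phi(X)$ be the vector of the first $k$ orthonormal trigonometric functions. Its sample Gram matrix is within $O_p(k/\sqrt n)=o_p(1)$ of the identity in Frobenius norm. So, wpa1, $|E_n\phi\rho_h|^2\le2\hat Q_n(h)$ for all $h$. Summing (5) over the $k$ coordinates gives

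$$\|\Gamma m(\cdot,\hat h_n)\|^2=O_p\big(\hat Q_n(\hat h_n)+k^2/n\big)=o_p(b_K^2).$$

By (10), $\|\Gamma r_{\hat h_n}\|=o_p(1)$. By (11) and (12), $\|r_{\hat h_n}\|=o_p(1)$. Since $F$ is strictly increasing, $\|\hat h_n-h_0\|_0=o_p(1)$.

*Step 3: result (2).* Condition 5.1 and Assumptions 2.1 and 2.2 hold, and Lemma A.3 gives Assumption 2.3. It remains to bound $e(k,\varepsilon)$.

Take $\nu\in\mathcal S^*$, and let $\pi_y$ be the image of $\nu_y$ under $t\mapsto F(t-h_0(y))$. By (7), $\pi_y$ has mean $\gamma$. With $\Phi(y,v)\equiv\{h_0(y)+F^{-1}(v)\}^2$, we have $\iint\Phi\,d\pi_y\,dy=V$.

Shrink each $\pi_y$ toward $\gamma$ by a common factor slightly less than one. This preserves the mean and does not increase $|F^{-1}(v)|$. By dominated convergence, we may therefore assume that every $\pi_y$ is supported in some $[\eta,1-\eta]$ and that $\iint\Phi\,d\pi_y\,dy\le V+\varepsilon/2$.

Let $L=\lfloor\varepsilon'k\rfloor$ with $\varepsilon'<1/2$. For $t\in[\eta,1-\eta]$, let $B_i(t)\in\mathbb R^{2L+2}$ list the $2L+1$ real Fourier coefficients of $t1_{C_i}$ up to degree $L$, followed by $\Phi(y_i,t)/k$. Let $\bar\pi_i$ be the average of $\pi_y$ over $C_i$. The point $\sum_i\int B_i\,d\bar\pi_i$ has the Fourier coordinates of the constant $\gamma$, and its last coordinate is at most $V+\varepsilon/2+o(1)$.

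The Shapley–Folkman lemma (Starr, 1969) states that a point in a sum of convex hulls of subsets of $\mathbb R^N$ has a representation in which all but at most $N$ summands lie in the sets themselves. Apply it to the ranges of the $B_i$. Replace each exceptional convex combination of points $B_i(t)$ by $B_i$ evaluated at the mean of $t$. The Fourier coordinates are linear in $t$ and do not change. The last coordinate changes by at most $C_\eta(2L+2)/k$.

For small $\varepsilon'$, we obtain $v^0\in\mathcal H_k$ with values in $[\eta,1-\eta]$ such that $v^0-\gamma$ has no frequencies up to $L$, and

$$k^{-1}\sum_i\Phi(y_i,v_i^0)\le V+3\varepsilon/4+o(1).$$

Apply Step 1 to $v^0$. By (12), (13) and uniform continuity of $\Phi$, the resulting $h$ has $P(h)\le V+\varepsilon$ for large $k$. Moreover $r_h$ has no frequencies up to $L$, and $\|r_h\|\le1$. By (10),

$$e(k,\varepsilon)\le Cb_L^2=o(\lambda_n).$$

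Assumption 3.1 follows. The final claim follows from Corollary 5.1(1) and continuity of $h_0$. *Q.E.D.*
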